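# An Elementary Proof of the Asymptotic Efficacy of Quantile Forward Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen (2022) shows that the sample loss of $K$-step quantile forward regression is asymptotically no larger than the population loss of any model with $s_0=o(K)$ covariates. In this paper, we give a short, self-contained proof of that theorem. A union bound shows that few residuals lie near the kink of the check function, and convexity then forces the forward steps to make progress. The proof uses no submodularity, no uniform law of large numbers, and no convergence rate for the coefficients. It also removes the lower bound on the conditional density, all eigenvalue conditions except one on the benchmark model, and the rate condition $s_0^2K^2\log p/n\to0$. The same argument covers $t$-threshold quantile forward regression.

**Keywords:** Basic solution; Greedy algorithm; Quantile regression

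**JEL classification:** C21, C55, C61

## 1 Introduction

Quantile regression, introduced by Koenker and Bassett (1978), fits a conditional quantile by minimizing a piecewise linear loss. When the number of covariates $p$ is large relative to the sample size $n$, one has to choose among them. Forward regression does so in $K$ steps, each of which adds the covariate that lowers the refitted loss the most.

Chen (2022) analyzes this procedure in a possibly misspecified linear model. The analysis culminates in a result on *asymptotic efficacy*, Theorem 4.2 of that paper, which we take as its main theorem. Let $\hat S$ be the selected set, and let $S_0$ be a benchmark set of $s_0$ covariates with population coefficient $\beta_{S_0}$. Under regularity conditions, if $s_0/K\to0$ and $s_0^2K^2\log p/n\to0$, the theorem states that, for every $\delta>0$,

$$
P\left(\frac1n\sum_{i=1}^n\rho_\tau\big(y_i-x_i^T\hat\beta_{\hat S}\big)-E\rho_\tau\big(y-x^T\beta_{S_0}\big)\le\delta\right)\to1. \tag{1}
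$$

The obstacle is that a greedy method can stall at a kink of a nonsmooth loss. Chen avoids it by passing to the population loss, which is smooth, and then transferring the result to the sample uniformly over all small models.

In this paper, we work with the sample loss throughout. A small move of the coefficients meets the kink only at observations whose residuals are close to zero. A quantile regression on $k$ covariates has a solution determined by at most $k$ observations, so a union bound shows that few residuals are that close. On all other observations the loss is exactly linear along the move. The table compares the two proofs.

| Task | Chen (2022) | This paper |
|---|---|---|
| Progress in one step | Knight's identity, restricted strong concavity and smoothness, and the weak submodularity theorem of Elenberg et al. (2018) | Convexity and piecewise linearity |
| Sampling error | A uniform rate for the coefficients, following Lu and Su (2015), then a uniform rate for the losses | One union bound, and Chebyshev's inequality at a fixed vector |
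| Combining the steps | Approximately greedy sequences and a case analysis | A telescoping sum |

Chen's intermediate results, including the rate for the coefficients, are neither used nor reproved here.

Section 2 describes the model and the algorithm. Section 3 gives a finite-sample bound, from which section 4 derives (1). Section 5 concludes. The three lemmas are proved in the appendix.

### Relevant literature

The closest work is Chen (2022), whose argument adapts Shi and Huang (2021) and builds on Das and Kempe (2018) and Elenberg et al. (2018). We know of no other proof of (1). Honda and Lin (2022) study forward screening for quantile regression through estimates that are uniform over submodels. Lin et al. (2023) announce rates for the related Chebyshev greedy algorithm, based on smoothness of the population loss. Aravkin et al. (2014) analyze matching pursuit for a smoothed check loss.

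Our two devices are classical. The first compares a greedy step with a step toward a random vertex of an $l_1$-ball. It combines the update of Frank and Wolfe (1956) with Maurey's averaging argument (Pisier, 1981). It underlies the greedy bounds of Jones (1992), Barron (1993), Zhang (2003), and Shalev-Shwartz et al. (2010). DeVore and Temlyakov (2014) allow inexact evaluations of a smooth objective. Applying such results to the population loss would still require a uniform law of large numbers and control of the size of the fitted coefficients. Ravi et al. (2017) treat nonsmooth objectives by modifying the algorithm.

The second device is a union bound over the subsamples that can determine a fit. This is the sample compression argument of Littlestone and Warmuth (1986). See Attias et al. (2024) for compression in $l_1$ regression. The interpolation property behind it is Theorem 3.1 of Koenker and Bassett (1978), which we reprove. Our contribution is to use the second device to count residuals near the kink, so that the first applies to the sample loss itself.

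### Notations

We write $[p]=\{1,\dots,p\}$, and $e_j$ is the $j$-th unit vector. A vector is *supported on* $S$ if its coordinates outside $S$ vanish. The $n\times p$ design matrix is $X$. Its submatrix with columns $T$ is $X_T$, and its submatrix with rows $I$ and columns $T$ is $X_{I,T}$. For a fixed $\tau\in(0,1)$, the check function is $\rho_\tau(u)=u(\tau-1(u<0))$. It is nonnegative, convex, 1-Lipschitz, and linear on each side of zero.

## 2 Model framework and algorithm

### 2.1 Loss functions

We observe copies $(y_i,x_i)$, $i\in[n]$, of $(y,x)\in\mathbb R\times\mathbb R^p$. The distribution may depend on $n$, and the conditional quantile need not be linear. Define

$$
L_n(b)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^Tb),\qquad L(b)=E\rho_\tau(y-x^Tb).
$$

For $S\subseteq[p]$, let $\hat\beta_S$ and $\beta_S$ minimize $L_n$ and $L$, respectively, over the vectors supported on $S$. Put $Q(S)=L_n(\hat\beta_S)$, which does not depend on the choice of minimizer.

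### 2.2 Quantile forward regression

Let $1\le K\le p$. As in the proof of Chen's Theorem 4.2, selection uses the sample loss. Remark 4.1 covers selection by the population loss.

**Algorithm 1** ($K$-step quantile forward regression)

1. Start from $\hat S_0=\emptyset$.
2. For $k=0,\dots,K-1$, choose $j\notin\hat S_k$ to minimize $Q(\hat S_k\cup\{j\})$, with any rule for ties, and put $\hat S_{k+1}=\hat S_k\cup\{j\}$.
3. Output $\hat S=\hat S_K$ and $\hat\beta_{\hat S}$.

Write $Q_k=Q(\hat S_k)$. Enlarging a set cannot increase $Q$, so

$$
Q_0=L_n(0),\qquad 0\le Q_{k+1}\le Q(\hat S_k\cup\{j\})\le Q_k\quad\text{for every }j\in[p]. \tag{2}
$$

### 2.3 Basic solutions

**Definition 2.1.** Let $T\subseteq[p]$ and $I\subseteq[n]$ have the same size, and suppose that $X_{I,T}$ is invertible. The *basic solution* $b(T,I)$ is the unique vector $b$ supported on $T$ with $x_i^Tb=y_i$ for all $i\in I$. Its *size* is $|T|$. We include $b(\emptyset,\emptyset)=0$.

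## 3 A non-asymptotic bound for quantile forward regression

This section uses three assumptions, in which $B\ge1$ and $\bar f$ are constants.

**Assumption 1.** *(Sampling) The observations are i.i.d.*

**Assumption 2.** *(Bounded covariates) $\max_{j\in[p]}|x_j|\le B$.*

**Assumption 3.** *(Bounded density) For every $T\subseteq[p]$ with $|T|<K$, the response $y$ has a conditional density given $x_T$ that is at most $\bar f$.*

Fix a nonrandom radius $A\ge1$. We compare the algorithm with the vectors of $l_1$-norm at most $A$. Set

$$
h=\frac1{\sqrt K},\qquad \eta=\frac{h}{AB}\in(0,1],\qquad N(b)=\#\big\{i\in[n]:|y_i-(1-\eta)x_i^Tb|\le h\big\}.
$$

Thus $N(b)$ counts the residuals of $(1-\eta)b$ that lie within $h$ of the kink. Of the following three lemmas, only the second involves the distribution of the data.

**Lemma 3.1.** *(Interpolation) For every $S\subseteq[p]$, the minimum $Q(S)$ is attained at a basic solution $b(T,I)$ with $T\subseteq S$.*

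**Lemma 3.2.** *(Few residuals near the kink) Let assumptions 1 and 3 hold, and suppose that*

$$
n\ge3,\qquad K^{3/2}\log(np)\le\bar fn. \tag{3}
$$

*With probability at least $1-(np)^{-14K}$, every basic solution $b$ of size less than $K$ satisfies $N(b)\le16\bar fhn$.*

**Lemma 3.3.** *(One step) Let assumption 2 hold, let $0\le k<K$, and let $b$ minimize $L_n$ over the vectors supported on $\hat S_k$. If $\|\beta\|_1\le A$, then*

$$
Q_{k+1}\le(1-\eta)Q_k+\eta L_n(\beta)+\frac{2hN(b)}n.
$$

Adding up the steps gives the finite-sample bound.

**Theorem 3.1.** *Under assumptions 1–3 and condition (3), with probability at least $1-(np)^{-14K}$,*

$$
L_n(\hat\beta_{\hat S})\le\min_{\|\beta\|_1\le A}L_n(\beta)+\frac{AB}{\sqrt K}\big(L_n(0)+32\bar f\big).
$$

*Proof.* Work on the event of lemma 3.2, and let $\|\beta\|_1\le A$. By lemma 3.1, the vector $b$ in lemma 3.3 can be taken to be a basic solution of size at most $k<K$. Then $2hN(b)/n\le32\bar f/K$, and hence

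$$
\eta\big(Q_k-L_n(\beta)\big)\le Q_k-Q_{k+1}+\frac{32\bar f}K,\qquad k=0,\dots,K-1. \tag{4}
$$

Sum over $k$ and use $Q_k\ge Q_K\ge0$ to obtain

$$
\eta K\big(Q_K-L_n(\beta)\big)\le L_n(0)+32\bar f.
$$

Finally, $\eta K=\sqrt K/(AB)$. □

## 4 Asymptotic analysis for quantile forward regression

### 4.1 Asymptotic efficacy

Let $S_0\subseteq[p]$ be a nonrandom benchmark set of size $s_0$. From now on $p$, $K$, and $S_0$ may vary with $n$, while $B$, $\bar f$, and a further constant $\lambda>0$ do not.

**Assumption 4.** *(Benchmark conditions) $Ey^2\le B^2$, $E(x^T\beta_{S_0})^2\le B^2$, and all eigenvalues of $Ex_{S_0}x_{S_0}^T$ are at least $\lambda$.*

**Assumption 5.** *(Rates) $K\to\infty$, $s_0/K\to0$, and $K^{3/2}\log(np)/n\to0$.*

The hypotheses of Chen's Theorem 4.2 imply assumptions 1–5 for all large $n$. As in Chen's proofs, the bounds in those hypotheses are uniform in $n$. They are imposed on all sets of size at most $2K$, which eventually include $S_0$. We check the implications in turn.

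- Chen's Assumption 1 is our assumption 1. Chen's Assumption 3(ii) bounds the conditional densities by a constant, which we take as $\bar f$.
- Chen's Assumptions 2(i), 2(ii), and 3(i) bound $|x_j|$, $|x^T\beta_{S_0}|$, and $|y|$, respectively. This supplies $B$.
- Chen's Assumption 4 bounds the eigenvalues of $J_{S_0}=E[f_y(y|x_{S_0})x_{S_0}x_{S_0}^T]$ below by a universal constant $m_0>0$. Since $J_{S_0}\preceq\bar f\,Ex_{S_0}x_{S_0}^T$, we may take $\lambda=m_0/\bar f$.
- Chen's Assumption 6 gives $K\to\infty$, $K/\log p\to0$, and $K^2\log p/n\to0$. Thus eventually $K\le\min(p,\sqrt n)$, and
$$
\frac{K^{3/2}\log(np)}n\le\frac{\log n}{n^{1/4}}+\frac{K^2\log p}n\to0.
$$
The condition $s_0/K\to0$ is part of Chen's theorem.

The next result therefore contains Chen's Theorem 4.2 in full.

**Theorem 4.1.** *(Asymptotic efficacy) Under assumptions 1–5, for every $\delta>0$,*

$$
P\big(L_n(\hat\beta_{\hat S})-L(\beta_{S_0})\le\delta\big)\to1.
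$$

*Proof.* By the Cauchy–Schwarz inequality and assumption 4,

$$
\|\beta_{S_0}\|_1^2\le s_0\|\beta_{S_0}\|_2^2\le\frac{s_0}\lambda E(x^T\beta_{S_0})^2\le\frac{s_0B^2}\lambda.
$$

Take $A=\max(1,B\sqrt{s_0/\lambda})$. By assumption 5, $A/\sqrt K\to0$ and (3) holds for large $n$. Theorem 3.1 gives, with probability tending to one,

$$
L_n(\hat\beta_{\hat S})-L(\beta_{S_0})\le\big[L_n(\beta_{S_0})-L(\beta_{S_0})\big]+\frac{AB}{\sqrt K}\big(L_n(0)+32\bar f\big).
$$

The bracket has mean zero and variance at most $E(y-x^T\beta_{S_0})^2/n\le4B^2/n$. The last term is nonnegative, and its mean is at most $AB(B+32\bar f)/\sqrt K\to0$. Both terms tend to zero in probability, by the inequalities of Chebyshev and Markov. □

*Remark* 4.1. Chen's Algorithm 1 is displayed with the population loss as its criterion. Under that reading the selected set $S$ is nonrandom, and (1) is easier. The proof of lemma 3.3 applies to $L$, with $N(b)/n$ replaced by $P(|y-(1-\eta)x^Tb|\le h)\le2\bar fh$. Summing over the steps gives

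$$
L(\beta_S)-L(\beta_{S_0})\le AB(B+4\bar f)/\sqrt K\to0.
$$

Chen's hypotheses also bound $x^T\beta_S$. Chebyshev's inequality then gives $L_n(\hat\beta_S)\le L_n(\beta_S)=L(\beta_S)+o_p(1)$, and (1) follows.

### 4.2 The $t$-threshold rule

The $t$-threshold procedure follows the same forward path, but stops at the first $\hat k$ with $Q_{\hat k}-Q_{\hat k+1}\le t$. Chen (2022) leaves its asymptotic analysis for future work. Inequality (4) gives it the same guarantee as a run of order $1/t$ steps.

**Corollary 4.1.** *Let $t=t_n>0$, and suppose that assumptions 1–5 hold with $K=\lfloor2B/t\rfloor+1\le p$. Then $P(Q_{\hat k}-L(\beta_{S_0})\le\delta)\to1$ for every $\delta>0$.*

*Proof.* By Chebyshev's inequality, $Q_0\le2B<Kt$ with probability at least $1-1/n$. In that case the first $K$ gains cannot all exceed $t$, so $\hat k<K$. Take $A$ as in the proof of theorem 4.1. With probability tending to one, (4) at $k=\hat k$ gives

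$$
Q_{\hat k}-L_n(\beta_{S_0})\le\frac{AB}{\sqrt K}\big(Kt+32\bar f\big).
$$

The right side tends to zero because $Kt\to2B$. As before, $L_n(\beta_{S_0})-L(\beta_{S_0})=o_p(1)$. □

## 5 Conclusion

In this paper, we derived the asymptotic efficacy of quantile forward regression from two properties of the check loss: it has minimizers that interpolate observations, and it is linear away from zero. The proof needs neither curvature of the population loss nor consistency of the coefficients. Like the original theorem, ours is an upper bound on the in-sample loss. We chose $h=K^{-1/2}$ to keep the argument short, and we do not claim that the rate in theorem 3.1 is sharp.

## A Proofs

### A.1 Proof of lemma 3.1

*Proof.* Choose $T\subseteq S$ so that the columns of $X_T$ form a basis of the column space of $X_S$. The sets $T$ and $S$ allow the same fitted values. If $T=\emptyset$, take $b=0$. Otherwise $L_n$ is continuous and coercive on the vectors supported on $T$, so it has minimizers there. Choose a minimizer $b$ whose set $Z=\{i:y_i=x_i^Tb\}$ is as large as possible.

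Suppose that $X_{Z,T}$ has rank less than $|T|$. Then some $d\ne0$ supported on $T$ has $x_i^Td=0$ for all $i\in Z$. Since $Xd\ne0$, some residual outside $Z$ vanishes at a point $b+r_0d$. Take such an $r_0$ of least absolute value, and note that $r_0\ne0$.

No residual changes sign for $|r|<|r_0|$, so $r\mapsto L_n(b+rd)$ is affine on $[-|r_0|,|r_0|]$. It is minimal at $r=0$ and hence constant on this interval. Thus $b+r_0d$ is a minimizer with more zero residuals, a contradiction.

So $X_{Z,T}$ has $|T|$ independent rows. If $I$ indexes them, then $b=b(T,I)$. □

### A.2 Proof of lemma 3.2

*Proof.* Put $\mu=\bar fhn$ and $m=\lceil15\mu\rceil$. Condition (3) gives $K\le K\log(np)\le\mu$.

Fix $T$ and $I$ with $|T|=|I|<K$, and condition on $X_T$ and $(y_i)_{i\in I}$. These variables determine whether $b=b(T,I)$ exists. If it does, they also determine all the fitted values $x_i^Tb$.

The responses $y_i$, $i\notin I$, are conditionally independent with densities at most $\bar f$. Each is therefore counted by $N(b)$ independently, with probability at most $2\bar fh$. The probability that at least $m$ of them are counted is at most

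$$
\binom nm(2\bar fh)^m\le\left(\frac{2e\mu}m\right)^m\le e^{-m}\le e^{-15\mu},
$$

where we used $\binom nm\le(en/m)^m$ and $2e^2<15$.

There are at most $\sum_{k<K}(np)^k\le(np)^K\le e^\mu$ pairs $(T,I)$. Hence, outside an event of probability at most $e^{-14\mu}\le(np)^{-14K}$, every basic solution of size less than $K$ satisfies

$$
N(b)\le|I|+m-1\le K+15\mu\le16\mu.
$$

□

### A.3 Proof of lemma 3.3

*Proof.* Hold the data fixed. The $l_1$-ball of radius $A$ is the convex hull of the points $\pm Ae_j$. So there is a random vector $v$, taking values among these points, with mean $E_vv=\beta$. Each value of $(1-\eta)b+\eta v$ is supported on $\hat S_k\cup\{j\}$ for some $j$. With $u_i=y_i-(1-\eta)x_i^Tb$, property (2) gives

$$
Q_{k+1}\le E_vL_n\big((1-\eta)b+\eta v\big)=\frac1n\sum_{i=1}^nE_v\rho_\tau\big(u_i-\eta x_i^Tv\big).
$$

Both $\eta x_i^Tv$ and its mean $\eta x_i^T\beta$ lie in $[-h,h]$, because $\eta AB=h$. If $|u_i|>h$, the function $z\mapsto\rho_\tau(u_i-z)$ is affine on $[-h,h]$, and so

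$$
E_v\rho_\tau\big(u_i-\eta x_i^Tv\big)=\rho_\tau\big(u_i-\eta x_i^T\beta\big).
$$

For the remaining $N(b)$ indices, the two sides differ by at most $2h$, since $\rho_\tau$ is 1-Lipschitz. Therefore

$$
Q_{k+1}\le L_n\big((1-\eta)b+\eta\beta\big)+\frac{2hN(b)}n.
$$

Convexity of $L_n$ and the identity $L_n(b)=Q_k$ complete the proof. □
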